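\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\rls}{\beta_0^{\mathrm{rls}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Elementary Limit Theory for Proximal Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weak limit theorem of Quaini and Trojani for
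proximal estimators, covering both tuning regimes and both projection formulas.
The argument starts from the definition of epigraph convergence and uses no
argmin theorem, almost sure representation, or conjugate duality. Its only
probabilistic tools are Slutsky's lemma and the continuous mapping theorem. It
needs fewer hypotheses than the original and also gives an expansion in
probability. We then turn to regression with irregular designs, where we derive
all three limit laws of the modified Ridgeless estimator from one exact matrix
identity.
\end{abstract}

\noindent\textbf{Keywords:} proximal operator; epigraph convergence; weak limit;
ridgeless estimator; oracle property.

\noindent\textbf{JEL classification:} C13, C18.

\section{Introduction}

The limit law of a penalized estimator is usually found by passing to the limit
in its criterion and then appealing to a theorem on convergence of minimizers.
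\citet{KF00} treat the Lasso in this way. Suitable argmin theorems are provided
by \citet{HP93}, \citet{Geyer96}, \citet{Knight99}, and \citet{Ferger21}, and
\citet{Brunel25} studies convex losses under a fixed convex constraint. The
theory is elementary when the criteria converge uniformly on compact sets. It
becomes heavier when the limit may equal $+\infty$, as it does for adaptive
penalties.

\citet{QT}, henceforth QT, obtain a general limit theorem, allowing such infinite
values, for the \emph{proximal estimator}
\begin{equation}\label{eq:estimator}
\hat\beta_n:=\argmin_{\beta\in\R^p}
\Big\{\tfrac12\|\beta-\hat\beta_n^s\|_{W_n}^2+\lambda_nf_n(\beta)\Big\}.
\end{equation}
Here $\hat\beta_n^s$ is a benchmark estimator, $W_n$ is a positive definite
matrix, $\lambda_n>0$, and $f_n$ is a convex penalty that may depend on the
data. Related constructions include the least squares approximation of
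\citet{WL07} and the one-step estimators of \citet{BD20}. The proof in QT
establishes weak convergence of the localized criteria in a function space. It
transfers this to the minimizers through a Skorokhod representation, regular
conditional distributions, eventual level-boundedness, and a deterministic argmin
theorem. Conjugate duality then identifies the limit as a projection residual.

Our first contribution is a proof of this theorem that needs none of these steps.
The rescaled estimator is a fixed function of four inputs, one of which converges
in distribution while the other three converge to constants. It is therefore
enough to know that this function is continuous. We check continuity by
evaluating the criterion at a single auxiliary point, which is bounded by
construction. No preliminary bound on the minimizers is needed. The projection
formulas follow by expanding a square.

Our second contribution concerns the other limit theorem of QT, on the modified
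Ridgeless estimator under singular and nearly-singular designs. They expand the
estimation error term by term and bound several remainders. We show that the
error of the estimated range projector satisfies an exact quadratic identity,
from which every case can be read off.

The ingredients have familiar sources. Continuity of proximal maps under epigraph
convergence is a classical fact \citep{Attouch84,RW98}, and the projection
formula is a case of the decomposition of \citet{Moreau65}. Comparing values of a
convex criterion along a segment is the device of \citet[Lem.~2]{HP93}. Our
contribution is the short route from the definitions to the theorems, and none of
these three results is assumed.

Section~\ref{sec:framework} states two deterministic properties of proximal maps.
Section~\ref{sec:asymptotics} presents the main theorem, and
Section~\ref{sec:irregular}, which is independent of it, treats irregular
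designs. Conventions and all proofs are in the Supplementary Material (SM).

\section{Proximal framework}\label{sec:framework}

The dimension $p$ is fixed. Let $\mathbb S_{++}^p$ be the set of symmetric
positive definite matrices, and put $\langle x,y\rangle_W:=x'Wy$ and
$\|x\|_W^2:=x'Wx$. Let $\Gamma(\R^p)$ be the set of proper, lower semicontinuous,
convex functions $\R^p\to(-\infty,+\infty]$. For $h\in\Gamma(\R^p)$ and
$W\in\mathbb S_{++}^p$, define
\[
\prox_h^W(x):=\argmin_{b\in\R^p}\Big\{\tfrac12\|b-x\|_W^2+h(b)\Big\}.
\]
The minimizer exists and is unique, since the criterion is lower semicontinuous,
strictly convex on its domain, and coercive ($h$ has an affine minorant). We
write $P_C^W(x)$ for the point of a closed convex set $C$ nearest to $x$ in
$\|\cdot\|_W$.

\subsection{Joint continuity}

A sequence $h_n$ converges to $h$ \emph{in epigraph} if, for every $b\in\R^p$,
\begin{enumerate}[label=(E\arabic*),leftmargin=3.5em]
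\item\label{E1} $\liminf_n h_n(b_n)\ge h(b)$ for every sequence $b_n\to b$;
\item\label{E2} $h_n(b_n)\to h(b)$ for some sequence $b_n\to b$.
\end{enumerate}
As in QT, $\Gamma(\R^p)$ carries any metric that induces this convergence.

\begin{proposition}[Joint continuity]\label{prop:continuity}
The map $\Phi(x,W,a,h):=\prox_{ah}^W(x)$ is continuous on
$\R^p\times\mathbb S_{++}^p\times(0,\infty)\times\Gamma(\R^p)$.
\end{proposition}

The proof takes a sequence as in \ref{E2} for the limit minimizer and moves its
$n$th term a distance less than one toward the $n$th minimizer. By convexity,
this cannot increase the criterion. The next example shows why the usual
comparison of \citet{HP93} has to be modified in this way.

\begin{example}[Infinite limits]
The functions $h_n(b)=n|b|$ on $\R$, which mimic the Adaptive Lasso at a zero
coefficient, converge in epigraph to the function equal to $0$ at the origin and
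$+\infty$ elsewhere. The uniform distance to the limit is infinite on every
interval. Next, let $h_n$ on $\R^2$ equal $0$ on the line $b_2=b_1/n$ and
$+\infty$ elsewhere. For $x=(1,0)'$ and $W=I$, the limit minimizer is $x$, where
every $h_n$ is infinite. A segment starting there gives no information.
\end{example}

\subsection{Projection form}

Call $h\in\Gamma(\R^p)$ \emph{sublinear} if $h(0)=0$ and $h(\alpha b)=\alpha h(b)$
for all $\alpha>0$ and all $b$. By convexity, such an $h$ is subadditive.

\begin{proposition}[Projection form]\label{prop:projection}
Let $h\in\Gamma(\R^p)$ be sublinear and $W\in\mathbb S_{++}^p$. Then
\[
C(h):=\{t\in\R^p:\ \langle t,b\rangle_W\le h(b)\text{ for all }b\in\R^p\}
\]
is nonempty, and $\prox_h^W=\Id-P_{C(h)}^W$.
\end{proposition}

We never need to know that $h$ is the support function of $C(h)$. This is why
conjugates do not appear below.

\section{Asymptotic distribution of proximal estimators}\label{sec:asymptotics}

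Consider \eqref{eq:estimator} with random $W_n\in\mathbb S_{++}^p$ and random
$f_n\in\Gamma(\R^p)$. We place one condition on each of the metric, the penalty,
and the benchmark.

\begin{assumption}\label{ass:W}
There is a fixed $W_0\in\mathbb S_{++}^p$ with $W_n\to_{\Pr}W_0$.
\end{assumption}

\begin{assumption}\label{ass:f}
The target $\beta_0$ lies in the domain of a fixed $f_0\in\Gamma(\R^p)$, and in
that of $f_n$ for all large $n$.
\end{assumption}

\begin{assumption}\label{ass:benchmark}
There are a rate $r_n\to\infty$ and a random vector $\eta$ with
$\xi_n:=r_n(\hat\beta_n^s-\beta_0)\to_d\eta$.
\end{assumption}

Near $\beta_0$, the penalties are described by the difference quotient and the
directional derivative
\[
q_n(b):=r_n\big[f_n(\beta_0+b/r_n)-f_n(\beta_0)\big],\qquad
\rho(b):=\lim_{\alpha\downarrow0}\frac{f_0(\beta_0+\alpha b)-f_0(\beta_0)}{\alpha}.
\]
The subdifferential of $f_0$ at $\beta_0$, the normal cone of $\dom(f_0)$ at
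$\beta_0$, and the support function of that cone are
\begin{align*}
\partial f_0(\beta_0)&:=\{t:\ \langle t,\beta-\beta_0\rangle_{W_0}\le
f_0(\beta)-f_0(\beta_0)\text{ for all }\beta\in\R^p\},\\
N&:=\{t:\ \langle t,\beta-\beta_0\rangle_{W_0}\le0
\text{ for all }\beta\in\dom(f_0)\},\\
\sigma_N(b)&:=\sup\{\langle t,b\rangle_{W_0}:\ t\in N\}.
\end{align*}

\begin{theorem}[Weak limits; QT, Section~3.2]\label{thm:main}
Under Assumptions~\ref{ass:W}--\ref{ass:benchmark}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda_nr_n\to\lambda_0>0$ and $q_n\to_{\Pr}\rho$ in epigraph, then
$\partial f_0(\beta_0)\ne\emptyset$ and
\[
r_n(\hat\beta_n-\beta_0)\to_d\prox_{\lambda_0\rho}^{W_0}(\eta)
=\big(\Id-P_{\lambda_0\partial f_0(\beta_0)}^{W_0}\big)(\eta).
\]
\item If $\lambda_nr_nq_n\to_{\Pr}\sigma_N$ in epigraph, then
\[
r_n(\hat\beta_n-\beta_0)\to_d\prox_{\sigma_N}^{W_0}(\eta)
=\big(\Id-P_N^{W_0}\big)(\eta).
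\]
\end{enumerate}
Moreover, with $h_0=\lambda_0\rho$ in (i) and $h_0=\sigma_N$ in (ii),
\begin{equation}\label{eq:expansion}
r_n(\hat\beta_n-\beta_0)=\prox_{h_0}^{W_0}(\xi_n)+o_{\Pr}(1).
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]
QT also assume that $f_n\to_{\Pr}f_0$ in epigraph, that $\lambda_nr_n\to0$ in
(ii), and, for the projection formula in (i), that
$\partial f_0(\beta_0)\neq\emptyset$. Once $f_0$ is known to be convex, the first
two conditions play no role, and the third is a conclusion. Thus
Theorem~\ref{thm:main} contains their theorem. The expansion
\eqref{eq:expansion} is additional.
\end{remark}

\begin{remark}[General limits and probability limits]
The convergence part of the proof of (ii) applies unchanged to any fixed limit
$h_0\in\Gamma(\R^p)$ of $\lambda_nr_nq_n$, an extension noted by QT. Their
probability limits follow by applying Proposition~\ref{prop:continuity} to
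$(\hat\beta_n^s,W_n,\lambda_n,f_n)$ and to $(\hat\beta_n^s,W_n,1,\lambda_nf_n)$.
\end{remark}

\section{Linear regression with irregular designs}\label{sec:irregular}

\subsection{Designs and thresholding}

Let $Y=X\beta_0+\varepsilon$ with $X\in\R^{n\times p}$, and put $Q_n:=X'X/n$ and
$Q_{0n}:=\E[Q_n]$. Let $\check Q_n$ be $Q_n$ with all eigenvalues at most
$\nu_n>0$ replaced by zero. The modified Ridgeless estimator of QT is
$\check\beta_n:=\check Q_n^+X'Y/n$, where $+$ denotes the Moore--Penrose inverse.
The conditions below are theirs, except that the limit need not be Gaussian.

\begin{assumption}\label{ass:design}
(a) $Q_{0n}=Q_0+\Delta/\tau_n$ for fixed symmetric matrices $Q_0,\Delta$ and some
$\tau_n\to\infty$.
(b) $\E[X'\varepsilon/n]\to0$.
(c) $\big(\sqrt n(Q_n-Q_{0n}),X'\varepsilon/\sqrt n\big)\to_d(\Theta,Z)$.
(d) $\nu_n\to0$, $\sqrt n\,\nu_n\to\infty$, and $\tau_n\nu_n\to\infty$.
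\end{assumption}

Write $P_0^\perp:=Q_0^+Q_0$ and $P_0:=I-P_0^\perp$. The target is the Ridgeless
estimand $\rls:=Q_0^+\lim_n\E[X'Y/n]$, which equals $P_0^\perp\beta_0$ by (a) and
(b). The design is \emph{regular} if $Q_0$ is invertible. Otherwise it is
\emph{singular} if $\Range(Q_{0n})=\Range(Q_0)$ for large $n$, and
\emph{nearly-singular} if $\Range(Q_{0n})\supsetneq\Range(Q_0)$ for large $n$.

\begin{proposition}[Thresholded design]\label{prop:identity}
Under Assumption~\ref{ass:design}, $\check Q_n\to_{\Pr}Q_0$ and
$\check Q_n^+\to_{\Pr}Q_0^+$. In every sample, the errors $D_n:=Q_n-Q_0$ and
$E_n:=\check Q_n^+Q_n-P_0^\perp$ satisfy
\begin{equation}\label{eq:identity}
(I+E_n)E_n=\check Q_n^+D_nP_0+P_0D_n\check Q_n^+.
\end{equation}
\end{proposition}

The algebra behind \eqref{eq:identity} is the standard one for a pair of
projections, and its linearization is the classical first-order perturbation of
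an eigenprojection \citep[Chs.~I--II]{Kato95}. The exact form is useful because
it leaves no remainder to estimate.

\subsection{Limit laws of the modified Ridgeless estimator}

\begin{theorem}[QT, Section~4.4]\label{thm:ridgeless}
Let Assumption~\ref{ass:design} hold.
\begin{enumerate}[label=(\roman*)]
\item Under a regular or singular design,
$\sqrt n(\check\beta_n-\rls)\to_dQ_0^+Z$.
\item Under a nearly-singular design with $\sqrt n/\tau_n\to c\in[0,\infty)$,
\[
\sqrt n(\check\beta_n-\rls)\to_d
P_0(\Theta+c\Delta)Q_0^+\rls+Q_0^+(\Theta+c\Delta)P_0\beta_0+Q_0^+Z.
\]
\item If also $P_0(Q_n-Q_{0n})P_0^\perp=o_{\Pr}(n^{-1/2})$, then (ii) holds with
$\Theta$ replaced by $0$.
\end{enumerate}
\end{theorem}

\subsection{Oracle property}

For completeness we deduce the oracle property of the proximal estimators that QT
build on $\check\beta_n$. Let $\A$ be the support of $\rls$. A subscript $\A$
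selects a subvector or a principal submatrix. Let
$f_n(\beta):=\sum_j|\beta_j|/|\check\beta_{nj}|$ be the Adaptive Lasso penalty
\citep{Zou06}, with $0/0:=0$ and $s/0:=+\infty$ for $s>0$. For an index set
$\mathcal S$, let $J(\mathcal S)$ be the diagonal matrix with entries $0$ on
$\mathcal S$ and $1$ elsewhere.

\begin{corollary}[Oracle estimation; QT, Section~4.5]\label{cor:oracle}
Let Assumption~\ref{ass:design} hold, with
$\sqrt n(\check\beta_n-\rls)\to_dQ_0^+Z$ and $Z\sim\mathcal N(0,\sigma^2Q_0)$.
Let $\lambda_n\sqrt n\to0$ and $\lambda_nn\to\infty$. Take either
\begin{enumerate}[label=(\roman*)]
\item $W_n=\check Q_n+I-\check Q_n\check Q_n^+$ and $W_0=Q_0+P_0$; or,
\item when $(Q_0)_\A$ is invertible, $W_n=Q_n+J(\hat\A_n)$ and $W_0=Q_0+J(\A)$,
where $\hat\A_n$ is the support selected under (i).
\end{enumerate}
Then $\hat\beta_n=\prox_{\lambda_nf_n}^{W_n}(\check\beta_n)$ has support $\A$ with
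probability tending to one, and
$\sqrt n(\hat\beta_n-\rls)_\A\to_d[(W_0)_\A]^{-1}Z_\A$.
\end{corollary}

In (ii) the limit is the oracle law, that of $[(Q_0)_\A]^+Z_\A$. In (i) it is the
oracle law exactly when the two covariance matrices agree. The proof is the
standard primal--dual witness argument \citep[see][]{Wainwright09}; compare also
\citet{WL07}.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

Section~\ref{sm:notation} fixes conventions and states the probability facts that
we use. Section~\ref{sm:proofs} gives the proofs in the order of the main text.
Its first two subsections make up the whole proof of Theorem~\ref{thm:main}.

\section{Notation and conventions}\label{sm:notation}

\noindent\textbf{Norms.}
Without a subscript, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral
norm of a matrix.

\medskip\noindent\textbf{Epigraph convergence.}
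Condition \ref{E1} also holds along subsequences, as one sees by filling in the
missing terms with $b$. Following QT, ``$h_n\to_{\Pr}h$ in epigraph'' means
convergence in probability in the metric space $\Gamma(\R^p)$. In particular, the
limit belongs to $\Gamma(\R^p)$.\footnote{This convention costs no generality.
Any epigraph limit of convex functions is convex and lower semicontinuous
\citep[Prop.~7.4 and Thm.~7.17]{RW98}, and QT assume that $f_0$ is proper. If
$\rho$ is such a limit, it is proper too: $\rho(b)=-\infty$ would give
$\rho(\alpha b)=-\infty$ for all $\alpha>0$, contradicting $\rho(0)=0$ and lower
semicontinuity.}

\medskip\noindent\textbf{Stochastic convergence.}
We use Slutsky's lemma and the continuous mapping theorem in metric spaces
\citep[Thms.~18.10 and~18.11]{vdV98}, in the following combined form.
\begin{enumerate}[label=(S),leftmargin=3.5em]
\item\label{S} If $U_n\to_dU$, if $V_n\to_{\Pr}v$ for a constant $v$, and if
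$\Psi$ is continuous, then $\Psi(U_n,V_n)\to_d\Psi(U,v)$. When this limit is
constant, the convergence holds in probability.
\end{enumerate}

\section{Proofs}\label{sm:proofs}

\subsection{Proofs for Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:continuity}]
Let $(x_n,W_n,a_n,h_n)\to(x,W,a,h)$, and let $u_n$ and $u$ minimize
\[
F_n(b):=\tfrac12\|b-x_n\|_{W_n}^2+a_nh_n(b)
\quad\text{and}\quad
F(b):=\tfrac12\|b-x\|_W^2+ah(b).
\]
By \ref{E2} there are $v_n\to u$ with $F_n(v_n)\to F(u)$. Put
\[
s_n:=\|u_n-v_n\|,\qquad z_n:=v_n+\frac{u_n-v_n}{1+s_n}.
\]
The sequence $z_n$ is bounded. Since $z_n$ lies between $v_n$ and the minimizer
$u_n$, convexity gives $F_n(z_n)\le F_n(v_n)$. By \ref{E1}, every cluster point
$z$ of $z_n$ therefore satisfies $F(z)\le F(u)$, and so equals $u$. Hence
$z_n\to u$, and $s_n/(1+s_n)=\|z_n-v_n\|\to0$. Thus $s_n\to0$ and $u_n\to u$.
\end{proof}

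\begin{proof}[Proof of Proposition~\ref{prop:projection}]
Let $u:=\prox_h^W(x)$ and $t:=x-u$. For $0<\alpha<1$ and any $b$, minimality of
$u$ gives
\[
\frac{h(u+\alpha b)-h(u)}{\alpha}\ge\langle t,b\rangle_W-\frac\alpha2\|b\|_W^2.
\]
The left side is at most $h(b)$, and it equals $-h(u)$ when $b=-u$. Letting
$\alpha\downarrow0$ yields $t\in C(h)$ and $h(u)\le\langle t,u\rangle_W$. Every
$y\in C(h)$ thus satisfies $\langle y,u\rangle_W\le\langle t,u\rangle_W$, so that
\[
\|x-y\|_W^2=\|u+(t-y)\|_W^2\ge\|x-t\|_W^2+\|t-y\|_W^2.
\]
Hence $t=P_{C(h)}^W(x)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:asymptotics}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Convergence.} For large $n$, $q_n\in\Gamma(\R^p)$ by
Assumption~\ref{ass:f}. In \eqref{eq:estimator}, substitute
$\beta=\beta_0+b/r_n$, subtract $\lambda_nf_n(\beta_0)$, and multiply by $r_n^2$.
The criterion becomes $\frac12\|b-\xi_n\|_{W_n}^2+\lambda_nr_nq_n(b)$. Therefore
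$r_n(\hat\beta_n-\beta_0)=\Phi(\xi_n,V_n)$, where
\begin{align*}
V_n&:=(W_n,\lambda_nr_n,q_n)\to_{\Pr}v:=(W_0,\lambda_0,\rho)&&\text{in case (i)},\\
V_n&:=(W_n,1,\lambda_nr_nq_n)\to_{\Pr}v:=(W_0,1,\sigma_N)&&\text{in case (ii)}.
\end{align*}
By Proposition~\ref{prop:continuity} and \ref{S},
$\Phi(\xi_n,V_n)\to_d\Phi(\eta,v)=\prox_{h_0}^{W_0}(\eta)$. Applying \ref{S} to
$(x,V)\mapsto\Phi(x,V)-\Phi(x,v)$ gives \eqref{eq:expansion}.

\emph{Projection formulas.} In both cases $h_0\in\Gamma(\R^p)$ is sublinear, by
its definition. By Proposition~\ref{prop:projection} with $W=W_0$, it remains to
identify the nonempty set $C(h_0)$.

In case (i), convexity of $f_0$ makes the quotient defining $\rho(b)$
nondecreasing in $\alpha$, so $\rho(b)$ is its infimum over $\alpha>0$. Thus
$t\in C(\rho)$ if and only if
$\langle t,\alpha b\rangle_{W_0}\le f_0(\beta_0+\alpha b)-f_0(\beta_0)$ for all
$\alpha>0$ and all $b$, that is, $t\in\partial f_0(\beta_0)$. Hence
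$C(\lambda_0\rho)=\lambda_0\partial f_0(\beta_0)$.

In case (ii), $N\subseteq C(\sigma_N)$ by the definition of $\sigma_N$.
Conversely, if $t\in C(\sigma_N)$ and $\beta\in\dom(f_0)$, then
$\langle t,\beta-\beta_0\rangle_{W_0}\le\sigma_N(\beta-\beta_0)\le0$. Hence
$C(\sigma_N)=N$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:irregular}}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Assumption~\ref{ass:design} gives $\|D_n\|=o_{\Pr}(\nu_n)$. Since
$\|\check Q_n-Q_n\|\le\nu_n$, we have $\check Q_n\to_{\Pr}Q_0$.

Choose $\kappa>0$ such that the positive semidefinite matrix $Q_0$ has no
eigenvalue in $(0,3\kappa)$. Choose a continuous function $g$ with $g(s)=0$ for
$s\le\kappa$ and $g(s)=1/s$ for $s\ge2\kappa$. Applying $g$ to eigenvalues defines
a continuous map on symmetric matrices, by polynomial approximation. Each
eigenvalue of $Q_n$ is within $\|D_n\|$ of an eigenvalue of $Q_0$. On the event
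$\|D_n\|\le\nu_n\le\kappa$, it is therefore at most $\nu_n$ or at least $2\kappa$,
and so $\check Q_n^+=g(Q_n)$. This event has probability tending to one. Hence
$\check Q_n^+\to_{\Pr}g(Q_0)=Q_0^+$.

Finally, $\Pi_n:=\check Q_n^+Q_n=Q_n\check Q_n^+$ is the projector onto the
retained eigenvectors. Since $E_n=\Pi_n-P_0^\perp$ is a difference of projectors,
\[
E_n+E_n^2=2\Pi_n-\Pi_nP_0^\perp-P_0^\perp\Pi_n=\Pi_nP_0+P_0\Pi_n.
\]
This is \eqref{eq:identity}, because $Q_nP_0=D_nP_0$ and $P_0Q_n=P_0D_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridgeless}]
We have $\check\beta_n-\rls=E_n\beta_0+\check Q_n^+X'\varepsilon/n$. By
Proposition~\ref{prop:identity}, $\check Q_n^+\to_{\Pr}Q_0^+$ and
$E_n\to_{\Pr}0$. So, with probability tending to one, $I+E_n$ is invertible and
\begin{equation}\label{eq:exact}
\sqrt n(\check\beta_n-\rls)
=(I+E_n)^{-1}\sqrt n\big(\check Q_n^+D_nP_0+P_0D_n\check Q_n^+\big)\beta_0
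+\check Q_n^+X'\varepsilon/\sqrt n.
\end{equation}
Each part follows from \eqref{eq:exact} and Slutsky's lemma.

In (i), $Q_{0n}P_0=0$ for large $n$, so $\E[\tr(P_0X'XP_0)]=0$ and $XP_0=0$ almost
surely. Then $D_nP_0=0=P_0D_n$, and the first term of \eqref{eq:exact} vanishes.

In (ii), $(\sqrt nD_n,X'\varepsilon/\sqrt n)\to_d(\Theta+c\Delta,Z)$, and
$Q_0^+\beta_0=Q_0^+\rls$.

In (iii), the additional condition forces $P_0\Theta P_0^\perp=0$ almost surely.
Since $Q_0^+=P_0^\perp Q_0^+$, both $P_0\Theta Q_0^+$ and its transpose
$Q_0^+\Theta P_0$ vanish.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
We use $W_n\to_{\Pr}W_0\in\mathbb S_{++}^p$. In (i) this follows from
Proposition~\ref{prop:identity}. In (ii) convergence follows from the conclusion
for (i), and $b'W_0b=0$ forces first $b_{\A^c}=0$ and then $b_\A=0$. We may thus
work on the event that $W_n$ is positive definite.

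Put $\xi_n:=\sqrt n(\check\beta_n-\rls)$ and
$w_{nj}:=\lambda_n\sqrt n/|\check\beta_{nj}|$. The tuning conditions give
$w_{nj}\to_{\Pr}0$ for $j\in\A$ and $w_{nj}\to_{\Pr}\infty$ for $j\notin\A$. Let
$\beta_n^\circ=\rls+b_n/\sqrt n$ minimize the proximal criterion among vectors
that vanish outside $\A$, and put $t_n:=W_n(\xi_n-b_n)$. The first-order
conditions imply $|t_{nj}|\le w_{nj}$ for $j\in\A$, whence
\[
(b_n)_\A=[(W_n)_\A]^{-1}(W_n\xi_n)_\A+o_{\Pr}(1)
\to_d[(W_0)_\A]^{-1}(W_0Q_0^+Z)_\A.
\]
In particular $t_n=O_{\Pr}(1)$, so with probability tending to one
$|t_{nj}|\le w_{nj}$ for $j\notin\A$ as well. These are the remaining first-order
conditions of the unrestricted convex problem, and they give
$\hat\beta_n=\beta_n^\circ$. The coordinates in $\A$ converge in probability to
nonzero limits, which proves support recovery. Finally, $Z\in\Range(Q_0)$ almost
surely, so $(W_0Q_0^+Z)_\A=Z_\A$ for both choices of $W_0$.
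\end{proof}

\end{document}
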